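\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Positive recurrence of covariate-adaptive randomization,\\ one stratum at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate-adaptive randomization is meant to keep the arms of a clinical trial comparable. For a design that weighs overall, marginal and within-stratum imbalances together, Hu and Hu [\textit{Ann. Statist.} \textbf{40} (2012) 1794--1815] proved that the within-stratum imbalances form a positive recurrent Markov chain when a certain sum of weights $u^*$ is less than $1/2$. Their proof and its later improvements construct a test function of all the strata and apply Foster's criterion. In this paper we prove the theorem by a short induction on the number of patients, each step of which concerns a single stratum. The induction uses only the triangle inequality and H\"older's inequality, and a counting argument then gives positive recurrence. The proof works for all $u^*<1$, and this constant is best possible. It also gives an exponential tail bound that does not depend on the sample size, the number of strata or the order of arrival. Hu and Hu's separate theorem for $2\times2$ strata is proved as well, without case analysis.
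\end{abstract}

\noindent\textit{AMS subject classifications.} Primary 60J10; secondary 62L05.

\noindent\textit{Key words and phrases.} Biased coin, clinical trial, H\"older's inequality, Markov chain, within-stratum imbalance.

\section{Introduction}\label{sintro}

Patients enter a clinical trial one at a time, and each must be assigned to a treatment before the later ones are seen. If covariates such as age or disease stage affect the response, one would like the treatment groups to stay nearly equal in size in the whole trial, at each level of each covariate, and within each stratum, that is, each combination of levels.

Without covariates, the biased coin of \citet{Efr71} achieves this by favoring the smaller group. The minimization methods of \citet{Tav74} and \citet{PS75} aim at balance on the covariate margins. \citet{HH12} combined the overall, marginal and within-stratum imbalances in one criterion. Their main result, Theorem~3.2 of that paper, allows any number of covariates and levels. It states that the vector of within-stratum imbalances is positive recurrent if the total weight $u^*$ that the criterion places on strata other than the new patient's is below $1/2$. Their Theorem~3.1 gives a finer condition for $2\times2$ strata. Both proofs verify the drift criterion of \citet{Fos53} [see \citet{MT93}], after sorting the strata by whether the coin pushes them toward balance or away from it.

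Later work made the drift method both simpler and more general. \citet{MHZ15} treated Pocock and Simon's design, and \citet{HZ20} showed that a positive within-stratum weight is enough for Hu and Hu's conclusion. Extensions to several arms and to general covariate features are due to \citet{HYZ23} and \citet{MLZH24}. The simplest earlier proof known to us is Hu and Zhang's, in which the test function is the weighted sum of all squared imbalances; see \citet[Lemma~B.8]{ZH26} for a recent drift argument in matrix form.

In this paper we show that the main theorem needs neither a joint test function nor the drift criterion. A stratum behaves exactly as under Efron's coin unless its imbalance is at most a weighted sum of the other absolute imbalances. The weights add up to $u^*$. Hence, if every imbalance has an exponential moment of at most $M$, that of the weighted sum is at most $M^{u^*}$, which is negligible beside $M$ when $M$ is large. The bound $M$ therefore passes from each patient to the next.

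The two devices in this argument are borrowed. Exponential moments are a standard tool for walks with a restoring drift [\citet{Haj82}]. Closing a one-site moment bound under a row-sum condition goes back to the work of \citet{Dob70} on Gibbs measures, and \citet{KKP10} do so with exponential moments and H\"older's inequality. Our contribution is the observation that these devices prove Hu and Hu's theorem; we have not found them used in this way for the design. For the deterministic greedy rule, boundedness under every order of arrival was proved by \citet{CDE26} for arbitrary finite sets of vectors.

Section~\ref{spro} recalls the procedure, and Section~\ref{stheory} states the results. Section~\ref{scomp} compares the proof with earlier ones, and Section~\ref{sconc} concludes. Complete proofs are in Section~\ref{sproofs}.

\section{The covariate-adaptive randomization procedure}\label{spro}

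There are two treatments and $I\ge1$ covariates, the $i$th having $m_i>1$ levels. A \textit{stratum} is a profile $r=(r_1,\ldots,r_I)$, so there are $m=\prod_i m_i$ strata. Write $Z_n$ for the stratum of patient $n$. Among the first $n$ patients, let $D_n(r)$ be the number in stratum $r$ who received treatment~1 minus the number who received treatment~2. The marginal and overall imbalances are
\[
D_n(i;k)=\sum_{r:\,r_i=k}D_n(r),\qquad D_n=\sum_rD_n(r).
\]
Fix $0<q<p<1$ with $p+q=1$, and nonnegative weights with $w_o+\sum_iw_{m,i}+w_s=1$. The procedure of \citet{HH12} runs as follows:
\begin{enumerate}
\item[(1)] Start with $D_0(r)=0$ for every $r$.
\item[(2)] When patient $n+1$ arrives in stratum $r$, compute
\[
w_o[D_n\pm1]^2+\sum_{i=1}^Iw_{m,i}[D_n(i;r_i)\pm1]^2+w_s[D_n(r)\pm1]^2,
\]
with the upper signs for treatment~1 and the lower signs for treatment~2.
\item[(3)] Give the treatment with the smaller value with probability $p$, and the other with probability $q$. In a tie, use a fair coin.
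\end{enumerate}

The first value in step (2) minus the second is $4\delta_n(r)$, where
\begin{equation}\label{delta}
\begin{split}
\delta_n(r)&=w_oD_n+\sum_iw_{m,i}D_n(i;r_i)+w_sD_n(r)\\
&=D_n(r)+\sum_{t\ne r}u_{rt}D_n(t),
\qquad u_{rt}=w_o+\sum_{i:\,t_i=r_i}w_{m,i}\ge0.
\end{split}
\end{equation}
Thus only the imbalance of stratum $r$ changes. It moves by $\pm1$, and if $\delta_n(r)\ne0$ the move is $-\sgn\delta_n(r)$ with probability $p$. We set $\sgn0=0$.

\begin{example}
Take $2\times2$ strata with $w_o=0$, $w_{m,1}=w_{m,2}=0.2$ and $w_s=0.6$. If the imbalances in strata $(1,1)$, $(1,2)$, $(2,1)$, $(2,2)$ are $d,-4,-6,3$, then $\delta_n(1,1)=d-2$. For $d=1$ the coin tends to worsen the imbalance of stratum $(1,1)$. For $|d|>2$ the other strata cannot reverse the sign, and the coin is Efron's.
\end{example}

\section{Theoretical properties of the design}\label{stheory}

Let $\bD_n=(D_n(r))_r$ and $\bd_n=(\delta_n(r))_r$, and let $\|\cdot\|$ be the $\ell_1$ norm. By \textit{i.i.d.\ covariates} we mean Hu and Hu's model: $Z_{n+1}$ is independent of all earlier covariates and assignments, and equals $r$ with probability $p_r$. We take every $p_r>0$, as their proofs do and as irreducibility on $\mathbb Z^m$ requires.

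In this model $(\bD_n)$ is a Markov chain on $\mathbb Z^m$. It moves only to its $2m$ nearest neighbors, and to each with positive probability, so it is irreducible with period~2. Recall that an irreducible chain is \textit{positive recurrent} if some state, equivalently every state, has a finite mean return time.

The theorems are numbered as in \citet{HH12}. The first is their result for the special case of $2\times2$ strata.

\begin{theorem}\label{th1}
Let $I=2$ and $m_1=m_2=2$, and put $u_2=w_o+w_{m,1}$, $u_3=w_o+w_{m,2}$, $u_4=w_o$. Suppose that the system
\begin{equation}\label{system}
\begin{pmatrix}1&u_2&u_3\\u_2&1&u_4\\u_3&u_4&1\end{pmatrix}
\begin{pmatrix}x_1\\x_2\\x_3\end{pmatrix}
=\begin{pmatrix}u_4\\u_3\\u_2\end{pmatrix}
\end{equation}
has a solution with $\beta:=|x_1|+|x_2|+|x_3|<1$. Then, for i.i.d.\ covariates, $(\bD_n)$ is positive recurrent on $\mathbb Z^4$, with period~2.
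\end{theorem}

\begin{remark}
The hypothesis is Hu and Hu's condition (B). Their condition (A), that $w_s>0$, need not be assumed separately.
\end{remark}

We turn to the general case. The weight $w_o$ occurs in $u_{rt}$ for all $m-1$ strata $t\ne r$, and $w_{m,i}$ occurs for $m/m_i-1$ of them. Hence
\begin{equation}\label{ustar}
u^*:=\sum_{t\ne r}u_{rt}=(m-1)w_o+\sum_{i=1}^I\Bigl(\frac m{m_i}-1\Bigr)w_{m,i}
\end{equation}
does not depend on $r$. Grouping the strata $t$ by the set of covariates in which they differ from $r$ gives the expression by which Hu and Hu define $u^*$. Their condition (C) is $u^*<1/2$, so their main theorem is contained in part (ii) below.

\begin{theorem}\label{th2}
For any numbers of covariates and levels, suppose that $u^*<1$. Fix $z$ with $1<z<p/q$, and put
\[
\rho=\frac pz+qz,\qquad M=\Bigl(\frac z{1-\rho}\Bigr)^{1/(1-u^*)}.
\]
\begin{enumerate}
\item[\textup{(i)}] For every fixed sequence $Z_1,Z_2,\ldots$ of strata,
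\begin{equation}\label{main}
E\,z^{|D_n(r)|}\le M\qquad\text{for all $n$ and $r$.}
\end{equation}
\item[\textup{(ii)}] For i.i.d.\ covariates, \eqref{main} also holds, and $(\bD_n)$ is positive recurrent on $\mathbb Z^m$, with period~2.
\end{enumerate}
\end{theorem}

Markov's and Jensen's inequalities turn \eqref{main} into finite-sample guarantees.

\begin{corollary}\label{cor}
In either setting of Theorem~\ref{th2}, for all $n$, $r$ and $k$,
\[
P(|D_n(r)|\ge k)\le Mz^{-k},\qquad E|D_n(r)|\le\log_zM.
\]
In particular, the imbalances of all three types are $O_p(1)$ and have bounded moments of every order.
\end{corollary}

\begin{remark}
With $p=0.85$ and $z=\sqrt{p/q}$, the corollary gives $E|D_n(r)|\le2.45/(1-u^*)$. Under condition (C) this is less than $4.9$, however many strata there are and however rare some of them may be.
\end{remark}

\begin{remark}
The theorem fails at $u^*=1$. For $2\times2$ strata with $w_o=w_s=0$, formula \eqref{ustar} gives $u^*=1$, and adding $(1,-1,-1,1)$ to $\bD_n$ does not change $\bd_n$. A stationary distribution, being unique, would be invariant under this translation, which is impossible. That this chain is not positive recurrent was shown by \citet{HZ20}.
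\end{remark}

To prove each theorem we bound the mean imbalance and then apply Lemma~\ref{lem}, which says that a chain spending half its time in a finite set has a state with finite mean return time. The two proofs are otherwise independent.

\section{Comparison with earlier proofs}\label{scomp}

Let $U=(u_{rt})$, with $u_{rr}=1$. In the shortest form known to us, the argument of \citet{HZ20} for $w_s>0$ has four steps:
\begin{itemize}
\item[-] write $V(x)=x^\top Ux$ as a weighted sum of squares, to see that $U$ is positive definite;
\item[-] average over the next patient's stratum to find the drift of $V$, which is $1-2(p-q)\sum_rp_r|(Ux)_r|$;
\item[-] use the invertibility of $U$ and the positivity of the $p_r$ to show that the drift is at most $-1$ outside a finite set;
\item[-] invoke Foster's criterion.
\end{itemize}
Boundedness in probability is then deduced from the existence of a stationary distribution. For moments, Hu and Zhang establish further drift conditions for the powers of $V$.

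In the proof of Theorem~\ref{th2}, the one-stratum estimate \eqref{step} replaces the first three steps. It uses nothing about $U$ beyond its unit diagonal and the sums \eqref{ustar} of its other, nonnegative, entries. Symmetry, definiteness and invertibility play no part, and neither does the covariate distribution. Foster's criterion is replaced by a count of last visits, proved in full, with no martingale or optional stopping. Boundedness in probability, all moments and exponential tails are already contained in the induction and need no Markov chain theory.

The quadratic argument keeps one advantage: it covers every $w_s>0$, well beyond Hu and Hu's conditions, and we do not reprove that extension. Our claim of a simpler proof concerns the main theorem. For the $2\times2$ case we keep Hu and Hu's second-moment identity and replace their four cases by the single inequality \eqref{close}. The result is much shorter than the original proof, but no shorter than the quadratic argument.

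\section{Conclusion}\label{sconc}

When $u^*<1$, Hu and Hu's design can be analyzed as a family of Efron coins, one per stratum, whose influence on one another is too weak to destroy an exponential moment bound. This proves their main theorem and doubles its range of $u^*$. Since the bound holds for each fixed order of arrival, it also covers time trends and dependent covariates, provided that the covariate sequence is independent of the random numbers used for assignment. It would be interesting to find an equally short proof of such a bound for all $w_s>0$.

\section{Proofs}\label{sproofs}

The following fact is classical. We prove it so that no recurrence criterion has to be quoted.

\begin{lemma}\label{lem}
Let $(\bD_n)$ be an irreducible Markov chain on $\mathbb Z^m$. If there is a constant $K>0$ with $\sum_{n<N}E\|\bD_n\|\le KN$ for all $N\ge1$, then the chain is positive recurrent.
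\end{lemma}

\begin{proof}
Let $\tau_x$ be the return time to $x$ for the chain started at $x$. Splitting according to the time $j$ of the last visit to $x$ up to time $n$ gives
\[
\sum_{j+k=n}P(\bD_j=x)\,P(\tau_x>k)\le1.
\]
Sum over $0\le n<2N$ and keep the terms with $j,k<N$. This yields
\[
\frac1N\sum_{j<N}P(\bD_j=x)\le\frac2{E\min(\tau_x,N)}.
\]
If every $E\tau_x$ were infinite, the left side would tend to $0$ for every $x$. But by Markov's inequality its sum over the finite set $\{x:\|x\|\le2K\}$ is at least $1/2$ for every $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Number the strata $(1,1),(1,2),(2,1),(2,2)$ as $1,2,3,4$. By \eqref{delta},
\[
\bd_n=\begin{pmatrix}1&u_2&u_3&u_4\\u_2&1&u_4&u_3\\u_3&u_4&1&u_2\\u_4&u_3&u_2&1\end{pmatrix}\bD_n,
\]
so the equations \eqref{system} say that
\[
\delta_n(4)-cD_n(4)=x_1\delta_n(1)+x_2\delta_n(2)+x_3\delta_n(3),
\]
where $c=1-x_1u_4-x_2u_3-x_3u_2\ge1-\beta>0$. Interchanging the levels of one or both covariates shows that this identity also holds with the strata $(1,2,3,4)$ replaced by $(2,1,4,3)$, $(3,4,1,2)$ or $(4,3,2,1)$. Taking absolute values in the four identities and adding, we get
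\begin{equation}\label{close}
\|\bd_n-c\bD_n\|\le\beta\|\bd_n\|.
\end{equation}
Put $W_n=\sum_rD_n(r)\sgn\delta_n(r)$. By \eqref{close}, $cW_n\ge(1-\beta)\|\bd_n\|$ and $c\|\bD_n\|\le2\|\bd_n\|$. Hence $2W_n\ge(1-\beta)\|\bD_n\|$.

A patient in stratum $r$ changes its imbalance by $\pm1$, with conditional mean $-(p-q)\sgn\delta_n(r)$. Therefore
\[
E[D_{n+1}(r)^2]-E[D_n(r)^2]=p_r\bigl\{1-2(p-q)E[D_n(r)\sgn\delta_n(r)]\bigr\}.
\]
Divide by $p_r$ and sum over $r$ and $n<N$. Since $\bD_0=0$,
\[
0\le4N-2(p-q)\sum_{n<N}EW_n\le4N-(p-q)(1-\beta)\sum_{n<N}E\|\bD_n\|,
\]
and Lemma~\ref{lem} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
(i) We have $1-\rho=(z-1)(p-qz)/z>0$, and $M>1$ was chosen so that $\rho M+zM^{u^*}=M$. The bound \eqref{main} holds for $n=0$. Assume it at time $n$ for all strata. Only the imbalance of the stratum $r=Z_{n+1}$ changes at the next step. Put
\[
R=\sum_{t\ne r}u_{rt}|D_n(t)|.
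\]
If $|D_n(r)|>R$, then by \eqref{delta} the numbers $\delta_n(r)$ and $D_n(r)$ are nonzero and have the same sign. So $|D_n(r)|$ falls by $1$ with probability $p$ and rises by $1$ with probability $q$, which multiplies $z^{|D_n(r)|}$ by $\rho$ on average. Otherwise $|D_{n+1}(r)|\le R+1$. Hence
\begin{equation}\label{step}
E\,z^{|D_{n+1}(r)|}\le\rho\,E\,z^{|D_n(r)|}+z\,E\,z^R.
\end{equation}
H\"older's inequality states that $E\prod_tY_t^{a_t}\le\prod_t(EY_t)^{a_t}$ for nonnegative random variables $Y_t$ and exponents $a_t\ge0$ with $\sum_ta_t\le1$. Since $\sum_{t\ne r}u_{rt}=u^*<1$, it gives
\[
E\,z^R\le\prod_{t\ne r}\bigl(E\,z^{|D_n(t)|}\bigr)^{u_{rt}}\le M^{u^*}.
\]
The right side of \eqref{step} is therefore at most $\rho M+zM^{u^*}=M$, which completes the induction.

(ii) Given $Z_1,\ldots,Z_n$, the first $n$ assignments are distributed as in the procedure run on that fixed sequence. Averaging (i) gives \eqref{main}. By Jensen's inequality $E\|\bD_n\|\le m\log_zM$ for all $n$, and Lemma~\ref{lem} applies.
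\end{proof}

\end{document}
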